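# Square-Root Bounds on the Law of the Few for Randomizing Agents with Fully Redundant Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Alaa, Ahuja and van der Schaar studied agents who produce information, buy links, and share information along paths. If information is fully redundant and a link is cheaper than producing for oneself, every pure equilibrium of their game has exactly one producer. We show how much of this "law of the few" survives when the $N$ agents randomize, for strictly concave benefits with finite slope at zero. Every symmetric Nash equilibrium has $\Theta(\sqrt N)$ producers in expectation and leaves each agent no better off than in isolation. No mixed equilibrium exceeds this order if production is all-or-nothing, which is automatic above an explicit link cost. In correlated equilibria, a constant fraction of the agents can be producers. Above the same cost threshold, we determine the largest limiting fraction exactly.

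**Index Terms**—Correlated equilibrium, information networks, law of the few, mixed strategies, network formation, random mappings.

## I. Introduction

A device that needs a file can download it or fetch it from a peer, who faces the same choice. Ideally one device downloads and the rest connect to it, directly or indirectly. This paper bounds the duplicated effort that arises when nobody has assigned these roles.

### A. Motivation

Alaa, Ahuja and van der Schaar [1] model this situation as a game on a *cognitive information network* (CIN). For fully redundant information and cheap links, they prove that exactly one agent produces, so the fraction of producers is $1/N$ [1, Thm. 7 and Cor. 3].

Their equilibria require identical agents to agree on who that producer is. Agents who all run the same protocol must randomize instead. We ask whether the fraction of producers then still vanishes, and at what rate.

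### B. Related Works

Unilateral linking with two-way flow is due to Bala and Goyal [2], and the law of the few to Galeotti and Goyal [3]. The law can fail when content is heterogeneous [4], or when it is non-redundant and shared indirectly [1]. These results concern pure equilibria, and [1] is the closest to ours. We know of no earlier bound on the number of producers in mixed or correlated equilibria of its game.

Indifference between producing and free riding is known to erase the gains from sharing, as in the volunteer's dilemma [5] and Rogers' model of social learning [6]. Our welfare statement is an instance of that effect. The $\sqrt N$ length of paths in a random mapping is classical [7]. Dasaratha [8] shows, in a different game, that incentives can hold a random network at a critical density.

### C. Summary of contributions

Under the assumptions of Section II, the expected number of producers is as follows. Here $c$ is the link cost, $\kappa$ is the cost of producing for oneself, and $c_0<\kappa$ and $s\in(0,1)$ are explicit constants.

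| Equilibria | Condition besides $c<\kappa$ | Producers |
|---|---|---|
| Every pure equilibrium [1] | none | $1$ |
| Every symmetric equilibrium (Thm. 1) | none | $\Theta(\sqrt N)$ |
| Every mixed equilibrium (Thm. 2) | all-or-nothing production | $O(\sqrt N)$ |
| Every mixed equilibrium (Thm. 3) | $c>c_0$ | at most $2+s\sqrt{N/(1-s)}$ |
| Some correlated equilibrium (Thm. 4) | none | $\Omega(N)$ |
| Supremum over correlated equilibria (Thm. 4) | $c>c_0$ | $\left(\frac{s}{1+s}+o(1)\right)N$ |

Section II gives the model. Sections III–V treat symmetric, general mixed, and correlated equilibria. Section VI lists open cases, Section VII concludes, and the appendices contain the proofs.

## II. Basic Model

### A. Information model

Each of $N\ge2$ agents chooses an entropy level $h_i=H(X_i)$, and is a *producer* if $h_i>0$. Information is fully redundant: the joint entropy of a group is the largest level in it. This is the aggregation function $F^2_{\mathcal H}$ of [1].

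The benefit function $f$ is increasing, strictly concave and continuously differentiable on $[0,\infty)$, with $f(0)=0$. A unit of information costs $k>0$, and $\bar H>0$ solves $f'(\bar H)=k$.

Levels above $\bar H$ are strictly dominated. We therefore let levels range over a compact menu $\mathcal H$ with $\{0,\bar H\}\subseteq\mathcal H\subseteq[0,\bar H]$. The full interval gives the game of [1], and $\{0,\bar H\}$ describes an indivisible item.

### B. Network formation game

An action of agent $i$ is a pair $(h_i,L_i)$, where $L_i$ is the set of agents it links to. Information flows both ways along links and along paths. Agent $i$ has benefit and utility
$$Y_i=f\big(\text{largest level in the component of } i\big),\qquad u_i=Y_i-kh_i-c|L_i|.$$
We scale utilities so that $f(\bar H)=1$, and put $\kappa=k\bar H<1$. **Throughout, $0<c<\kappa$.** Define
$$s=1-\kappa+c,\qquad \theta=\frac{k}{f'(0)},\qquad d=\lfloor\kappa/c\rfloor,\qquad c_0=\max\{\kappa/2,\ \kappa-\theta\}.$$
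The action $(\bar H,\emptyset)$ always yields $1-\kappa$. One link that delivers $\bar H$ with probability $s$, and nothing otherwise, yields the same.

A *sink* is an agent who forms no link, and a *multi-linker* forms at least two. An agent is *idle* if it plays $(0,\emptyset)$.

### C. Stability concepts

In a *correlated equilibrium* (CE), the action profile is random, and almost surely each agent's action is a best response to the conditional law of the other actions given its own. A *mixed Nash equilibrium* (NE) is a CE with independent actions.

An NE is *symmetric* if all agents draw $(h_i,|L_i|)$ from one distribution and then choose $L_i$ uniformly among the sets of that size. We write $\nu$ for the expected number of producers.

**Lemma 1.** *Let $(h,L)$ be a best response to any distribution of the other agents' actions.*

1. *$kh+c|L|\le\kappa$. In particular $|L|\le d$, and $h=\bar H$ implies $L=\emptyset$.*
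2. *If $h>0$, then with probability at least $\theta$ the agent produces strictly more than everyone else in its component.*
3. *If $c>c_0$ and $L\neq\emptyset$, then $h=0$ and $|L|=1$.*

*Moreover, if $c>c_0$, then in every CE each agent almost surely plays $(\bar H,\emptyset)$ or some $(0,\{\ell\})$.*

**Proof.** See Appendix A. ∎

## III. Nash Equilibrium Analysis for Symmetric Strategies

### A. Motivating example with two agents: does randomization matter?

Let $N=2$ and $c>c_0$. Suppose that each agent produces $\bar H$ with probability $s$ and otherwise links to the other. Both actions yield $1-\kappa$, so by Lemma 1 this is an NE. With probability $(1-s)^2$ the agents link to each other and learn nothing.

Such cycles suggest the general answer. A chain of random links closes on itself after about $\sqrt N$ steps. For a link to succeed with a probability bounded away from 0 and 1, about one agent in $\sqrt N$ should produce. This heuristic ignores two ways of insuring against cycles: buying several links, and producing part of the information. We show that neither changes the order.

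### B. Asymptotic information production

**Theorem 1.** *A symmetric NE exists for every $N$. There are positive constants $a,A,N_0$, depending only on $f,k,c$, with the following property. For $N\ge N_0$, in every symmetric NE, each of these quantities lies between $a\sqrt N$ and $A\sqrt N$:*

- *the expected number of producers;*
- *the expected total production $\mathbb E\sum_i h_i$;*
- *the expected number of components.*

**Proof.** See Appendix B. ∎

Hence no law of the few that covers mixed equilibria can make the fraction of producers vanish faster than $N^{-1/2}$. The redundancy $\sum_ih_i-\max_ih_i$, which is zero in pure equilibria, also has expectation $\Theta(\sqrt N)$.

### C. Equilibrium efficiency analysis

**Corollary 1.** *In every symmetric NE, each agent has expected utility exactly $1-\kappa$ and expected benefit $s+O(N^{-1/2})$.*

**Proof.** See Appendix B. ∎

In a pure equilibrium, every agent has benefit $1$ and all but one have utility $1-c$. A large symmetric population thus produces far more, while its members learn less on average.

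## IV. Nash Equilibrium Analysis for Arbitrary Mixed Strategies

Without symmetry, agents may form clusters or hubs, or wait for others to link to them. The next theorem shows that this cannot raise the order when production is all-or-nothing.

**Theorem 2.** *There is a constant $C$, depending only on $\kappa$ and $c$, such that $\nu\le C\sqrt N$ in every mixed NE that uses only the levels $0$ and $\bar H$.*

**Proof.** See Appendix C. ∎

For an indivisible item, Theorems 1 and 2 show that the largest value of $\nu$ over mixed equilibria is $\Theta(\sqrt N)$ at every link cost $c<\kappa$. For $c>c_0$ this holds for every menu, with explicit constants.

**Theorem 3.** *Let $c>c_0$.*

1. *Every mixed NE has $\nu\le 2+s\sqrt{N/(1-s)}$.*
2. *The symmetric NE is unique, and in it $\nu/\sqrt N\to\lambda$, where $\lambda>0$ is the unique solution of*
$$\lambda\int_0^\infty e^{-\lambda x-x^2/2}\,dx=s .$$

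*The ratio of $\lambda$ to $s/\sqrt{1-s}$ tends to $1$ as $c\uparrow\kappa$.*

**Proof.** See Appendix D. ∎

## V. Correlated Equilibrium Analysis

A mediator could select a single producer at random. It can also sustain much worse outcomes.

**Theorem 4.** *Let $\nu^*_N$ be the supremum of $\nu$ over all CE. Then $\liminf_N\nu^*_N/N>0$. If $c>c_0$, then*
$$\lim_{N\to\infty}\frac{\nu_N^*}{N}=\frac{s}{1+s}.$$

**Proof.** See Appendix E. ∎

Full redundancy and cheap links therefore do not imply the law of the few once decisions can be correlated.

**Illustrative example 1.** Take $f(x)=\log_2(1+x)$, $k=1/(2\ln2)$ and $c=1/2$. Then $\bar H=1$, $c_0\approx0.361$ and $s\approx0.779$. A pure equilibrium has one producer. For large $N$, the symmetric NE has about $1.53\sqrt N$ in expectation, and no mixed NE has more than $1.66\sqrt N+2$. A CE can have about $0.44N$.

## VI. Future work and extensions

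**1- Partial production without symmetry:** Our upper bounds do not cover asymmetric equilibria that use intermediate levels. These can occur only if $c\le c_0$, and we do not know whether they can exceed order $\sqrt N$.

**2- The exact constant:** For fixed $c>c_0$, it remains open whether the symmetric NE asymptotically maximizes $\nu$ among mixed equilibria.

## VII. Conclusions

With fully redundant information and cheap links, the single producer of [1] depends on coordination. Symmetric independent play forces order $\sqrt N$ producers. With all-or-nothing production, no independent equilibrium play gives a larger order. Correlated play can give order $N$.

## Appendix A: Proof of Lemma 1

Let $V_j$ be the benefit of $j$ when agent $i$ is made idle, and put $W=\max_{j\in L\cup\{i\}}V_j$. The action $(h,L)$ gives $i$ the payoff
$$\mathbb E\max\{f(h),W\}-kh-c|L|. \tag{A.1}$$
Benefits are at most $1$ and a best response yields at least $1-\kappa$. This proves part 1.

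Let $h>0$ and $\pi=\Pr(W<f(h))$. Comparison with $(0,L)$ gives $kh\le\pi f(h)$. So $\pi\ge kh/f(h)\ge\theta$, which is part 2.

If also $L\ne\emptyset$, then (A.1) is at most
$$1-\pi(1-f(h))-kh-c\le 1-\frac{kh}{f(h)}-c\le1-\theta-c.$$
This is less than $1-\kappa$ when $c>\kappa-\theta$. Since $c>\kappa/2$ gives $d=1$, part 3 follows.

We will use the following observation repeatedly.

**Tree property.** For a sink $i$, let $T_i$ consist of $i$ and all agents from which a chain of one-link agents leads to $i$. Distinct sinks have disjoint sets $T_i$. If no multi-linker links into $T_i$, then no link enters or leaves $T_i$, so $T_i$ is the component of $i$.

In a CE with $c>c_0$, every agent who links forms one link and produces nothing. By the tree property, a sink receives nothing from others. Its payoff is $f(h)-kh$, which is maximized only at $\bar H$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

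**Existence.** The Fan–Glicksberg theorem [9] gives a fixed point for every closed-graph correspondence with nonempty convex values from a nonempty compact convex subset of a locally convex Hausdorff space to itself. Apply it to best responses on the probability measures over $\mathcal H\times\{0,\dots,N-1\}$, with the weak topology. The hypotheses hold because payoffs are continuous. Against symmetric opponents, all target sets of one size give the same payoff, so the fixed point is an NE.

Now fix a symmetric NE. Its support is compact, and by continuity every supported action is a best response. Let $p$ and $q$ be the probabilities of being a sink and a multi-linker. Let $V_j$ be the benefit of $j$ when agent 1 is made idle.

If $(h,L)$ is a supported action of agent 1 and $\ell\in L$, then dropping $\ell$ is unprofitable. By (A.1),
$$\mathbb E\Big(V_\ell-\max\big\{f(h),\,V_1,\,V_{\ell'}:\ell'\in L\setminus\{\ell\}\big\}\Big)^+\ge c. \tag{B.1}$$

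Order each agent's links uniformly at random, and call all but the first *extra*. Let $F$ be the graph of first links when agent 1 is idle. Each component of $F$ contains at most one sink. From Step 3 on, $N$ is large in terms of $f,k,c$.

**Step 1: $(\bar H,\emptyset)$ is supported.** Take a supported action $(h,L)$ of largest level. Its payoff is $f(h)-kh-c|L|$, and this must be at least $1-\kappa$. So the action is $(\bar H,\emptyset)$. Hence $p>0$, and the equilibrium utility is $1-\kappa$.

**Step 2: agents who link produce no more than any sink.** Let $h_0$ be the least level of a supported sink action. Put
$$Z=\max\{f(h_0),V_1\},\qquad G_j=(V_j-Z)^+,\qquad g=\mathbb E G_2.$$
Adding a link to $(h_0,\emptyset)$ is unprofitable, so $g\le c$.

Suppose that a supported action with a link has level $h>h_0$. Then $h<\bar H$ by Lemma 1, and (B.1) gives
$$\mathbb E(V_2-\max\{f(h),V_1\})^+\ge c.$$
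The integrand is at most $G_2$. It is strictly smaller when agents $2,\dots,N$ are all sinks of level above $h$, an event of positive probability by Step 1. Thus $g>c$, a contradiction.

**Step 3: $p=O(N^{-1/2})$.** Let $\eta=\Pr(V_2<f(h_0))$. We first show that
$$\eta\ge\eta_0:=\min\{\kappa-c,\ c^2/4\}.$$

Suppose $q=0$. Step 2 and the tree property give $V_1\le f(h_0)$. So $f(h_0)-kh_0=1-\kappa$, that is, $h_0=\bar H$. The action $(0,\{2\})$ then yields at least $1-\eta-c$, so $\eta\ge\kappa-c$.

Suppose $q>0$. Then (B.1) gives
$$c\le\mathbb E\big(V_3-\max\{V_1,V_2\}\big)^+. \tag{B.2}$$
When $V_2\ge f(h_0)$, the integrand equals $(G_3-G_2)^+\le G_3(1-G_2)$. Otherwise it is at most 1.

The variables $G_2,\dots,G_N\in[0,1]$ are exchangeable and their sum has nonnegative variance. Hence $\operatorname{Cov}(G_2,G_3)\ge-1/(4(N-2))\ge-1/N$, and
$$c\le\eta+g-g^2+1/N.$$
Since $g-g^2\le g/(1+g)\le c/(1+c)\le c-c^2/2$, we get $\eta\ge c^2/2-1/N\ge c^2/4$.

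Now follow first links from agent 2. The event $V_2<f(h_0)$ requires this path to hit agent 1 or itself before it finds another sink. At its $t$-th agent, there are $t$ targets that would do so. Therefore
$$\eta_0\le\sum_{t\ge1}(1-p)^t\frac{t}{N-1}\le\frac1{p^2(N-1)}.$$
So $p\le D/\sqrt N$, where $D=\sqrt{2/\eta_0}$.

**Step 4: the upper bounds.** In the actual network, each component contains a sink or a cycle of first links. The expected number of these cycles is at most
$$\sum_{t=2}^N\frac{N(N-1)\cdots(N-t+1)}{t\,(N-1)^t}\le2\ln N.$$
So the expected number of components is at most $Np+2\ln N$. A component has at most one strictly largest producer, so Lemma 1(2) gives $\theta\nu\le Np+2\ln N$. Expected total production is at most $\bar H\nu$. All three quantities are $O(\sqrt N)$.

**Step 5: components of $F$ are large.** Let $K$ be the component of agent 2 in $F$. We claim that for every $\delta>0$ there is $\beta=\beta(D,\delta)>0$ such that, for large $N$,
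$$\Pr(|K|<\beta N)\le\delta.$$

Fix $\alpha,B>0$ and put $m=\lceil\alpha\sqrt N\rceil$ and $n=\lceil B\sqrt N\rceil$. The path from 2 visits $m$ distinct agents other than 1, except with probability at most
$$\sum_{t<m}\Big(p+\frac t{N-1}\Big)\le\alpha D+\alpha^2.$$
Condition on these first $m$ agents, call their set $\Pi$, and mark $\Pi\cup\{1\}$ as seen.

Let $z_1,z_2,\dots$ be independent uniform agents, independent of $F$. We make $n$ draws, the first of which returns $z_1$. If a draw returns an unseen agent, mark it as seen and let the next draw return its first target, if it has one. If a draw returns a seen agent or nothing, the next draw returns the next unused $z_r$.

Given the past, each draw lands in $\Pi$ with probability at least $(1-p)m/N\ge\alpha/(2\sqrt N)$. So all draws miss $\Pi$ with probability at most $e^{-\alpha B/2}$. When a draw lands in $\Pi$, the most recently used $z_r$ lies in $K$.

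Each draw returns a seen agent or nothing with conditional probability at most $p+(m+n+1)/(N-1)$. The expected number of $z_r$ used is therefore at most a constant $R=R(\alpha,B,D)$. By Markov's inequality, more than $t$ are used with probability at most $R/t$.

Finally, the probability that $|K|<\beta N$ and one of $z_1,\dots,z_t$ lies in $K$ is at most $t\beta$. Altogether,
$$\Pr(|K|<\beta N)\le\alpha D+\alpha^2+e^{-\alpha B/2}+R/t+t\beta.$$
Choosing $\alpha,B,t,\beta$ in this order proves the claim.

**Step 6: $q=O(1/N)$.** Assume $q>0$. By (B.2), when agent 1 is idle, agents 2 and 3 lie in different components with probability at least $c$.

Apply Step 5 with $\delta=c/4$, and condition on $F$. Suppose that the $F$-components of 2 and 3 are distinct and both have size at least $\beta N$. The first contains at least $\beta N/2$ non-sinks. Each of them independently sends an extra link into the second with probability at least $q\beta$. Thus
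$$c\le c/2+e^{-\beta^2Nq/2},\qquad\text{so}\qquad Nq\le Q:=2\beta^{-2}\ln(2/c).$$

**Step 7: the lower bounds.** Write $j\sim2$ if $j$ and 2 are connected when agent 1 is idle. Fix $j\ge3$, condition on $j$ being a sink, and let $T$ be its component in $F$.

The path from an agent $v\notin\{1,j\}$ visits $t$ distinct agents outside $\{1,j\}$ with probability at most $e^{-(t-1)^2/(2N)}$. From each it steps to $j$ with probability at most $1/(N-1)$. Hence
$$\Pr(v\in T)\le\frac{1+\sqrt{\pi N/2}}{N-1}\le\frac2{\sqrt N},\qquad \mathbb E|T|\le3\sqrt N.$$

Given $F$, a non-sink forms at most $dq/(1-p)\le2dq$ extra links on average, each uniform over $N-2$ targets. So the expected number of extra links with an endpoint in $T$ is at most $4dq|T|$. If $j\sim2$, then $2\in T$ or such a link exists. Therefore
$$\Pr(j\sim2\mid j\text{ is a sink})\le(2+12dQ)/\sqrt N.$$

Since $p<1$, there is a supported action with a link. Let $h_1$ be the largest level of such an action. Then (B.1) gives $c\le\mathbb E(V_2-f(h_1))^+$, and only sinks produce more than $h_1$.

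Put $x=\mathbb E[h_j\mathbf 1\{j\text{ is a sink}\}]$. Given that $j$ is a sink, its level is independent of the network. Using $f(h)\le f'(0)h$, we obtain
$$c\le f'(0)\,x\sum_{j\ge2}\Pr(j\sim2\mid j\text{ is a sink})\le f'(0)\,x\,\big(1+(2+12dQ)\sqrt N\big).$$
So expected total production is at least $Nx=\Omega(\sqrt N)$. Both $\nu$ and $Np$ are at least $Nx/\bar H$.

First links alone leave distinct sinks in distinct components, and each extra link removes at most one component. The expected number of components is thus at least $Np-dQ$. This proves Theorem 1.

For Corollary 1, Step 1 gives the utility. The expected benefit is $1-\kappa+k\mathbb Eh_i+c\mathbb E|L_i|$. Here $\mathbb Eh_i=O(N^{-1/2})$ and $\big|\mathbb E|L_i|-1\big|\le p+dq=O(N^{-1/2})$. ∎

## Appendix C: Proof of Theorem 2

Call an agent *informed* if its component contains a producer. Producers form no links, by Lemma 1. Supports are finite and actions are independent, so every profile of supported actions has positive probability.

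Let $p_i,r_i,q_i,b_i$ be the probabilities that $i$ is a producer, idle, a multi-linker, and informed. Put
$$\mathcal M=\{i:p_i>0\},\qquad\mathcal P=\{i:r_i>0\},\qquad\Delta=\max_ib_i-s.$$
We prove $\nu\le C_1N\Delta$ and $\nu\le C_2/\Delta$. Multiplying the two bounds gives the theorem.

Every equilibrium utility is at least $1-\kappa$, with equality on $\mathcal M$. Since $\mathbb E|L_i|\ge1-p_i-r_i+q_i$, this gives
$$(\kappa-c)p_i+cq_i\le\Delta+cr_i. \tag{C.1}$$

**Step 1: an exclusion property.** Let $m\in\mathcal P$ have a supported link set $L$ with $|L|\ge2$. For $\ell\in L$, consider the event that, with $m$ idle, $\ell$ is informed and $m$ is not.

Each of these events has probability at most $c$, because idling is optimal. Their union has probability $c|L|$, because $L$ is optimal too. So each has probability exactly $c$, and their intersections are null. This gives:

> **(X)** In no supported profile is $m$ idle and uninformed while two members of $L$ are informed.

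**Step 2: the first bound.** Let $C_1=\big(1+\frac d{1-\kappa}\big)/(\kappa-c)$, which exceeds $1/c$. If $\Delta\ge c$, then $\nu\le N\le C_1N\Delta$. Assume $\Delta<c$. By (C.1), every agent then has a supported action with at most one link.

Consider a supported profile in which $i\in\mathcal M$ is idle and informed. By the tree property, some multi-linker $m$ has a link set $L$ containing some $\ell\in T_i$. We claim that $m\notin\mathcal P$.

Suppose $m\in\mathcal P$, and take $\ell'\in L\setminus\{\ell\}$. By Step 1, there is a supported profile $\omega$ in which $m$ is idle and uninformed and $\ell'$ is informed. Let $S$ be the set of informed agents in $\omega$. Build a new supported profile as follows.

- Members of $S$ act as in $\omega$, and $m$ is idle.
- Agents outside $S$ on the chain from $\ell$ to $i$ form their chain links, except that $i$ produces if $i\notin S$.
- All remaining agents play supported actions with at most one link.

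This is consistent because $m$ lies neither in $S$ nor on the chain.

All of $S$ stays informed, including $\ell'$. Agent $\ell$ is informed because its chain reaches $S$ or the producer $i$. Members of $S$ link only within $S$, and there are no other multi-linkers. By the tree property, the component of $m$ consists of $m$ and one-link agents, so $m$ is uninformed. This contradicts (X), and the claim follows.

The sets $T_i$ are disjoint. So the idle informed members of $\mathcal M$ can be charged to distinct links of multi-linkers outside $\mathcal P$. An idle member of $\mathcal M$ is informed with probability $1-\kappa$. Taking expectations and using (C.1),
$$(1-\kappa)\sum_{i\in\mathcal M}r_i\le d\sum_{m\notin\mathcal P}q_m\le\frac{dN\Delta^+}{c}.$$
Summing (C.1) over $\mathcal M$ now gives $\nu\le C_1N\Delta^+$. Utilities are positive, so $\nu>0$, and hence $\Delta>0$.

**Step 3: every potential producer is pivotal.** Fix $j$ with $b_j=s+\Delta$. For $i\in\mathcal M\setminus\{j\}$, define two events.

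- $E_i$: with $i$ idle, $i$ and $j$ are uninformed and in the same component.
- $B_i$: with $i$ idle, $i$ and $j$ are uninformed and in different components, and the actual link set of $i$ meets both the component of $j$ and an informed component.

If $j$ is informed, then $E_i$ holds, or $B_i$ holds, or one of $i,j$ is informed with $i$ idle. The last event has probability at most $s$, since otherwise $i$ would gain by playing $(0,\{j\})$. Writing $e_i=\Pr(E_i)$ and $w_i=\Pr(B_i)$, we get
$$e_i+w_i\ge\Delta.$$

Let $\mathcal M_1$ consist of the $i\in\mathcal M\setminus\{j\}$ with $e_i\ge\Delta/3$. The others have $w_i>2\Delta/3$. Split them into $\mathcal M_2$, inside $\mathcal P$, and $\mathcal M_3$, outside $\mathcal P$.

**Step 4: the set $\mathcal M_1$.** The event $E_i$ is independent of the action of $i$. If it holds and $i$ produces, then $i$ is the only producer in the component of $j$. This happens for at most one $i$. So $\sum_ip_ie_i\le1$, and
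$$\sum_{\mathcal M_1}p_i\le3/\Delta.$$

**Step 5: the set $\mathcal M_2$.** Define $B_i'$ like $B_i$, with "some supported link set" in place of the actual one. It is independent of the action of $i$ and has probability at least $w_i$. Call $i\in\mathcal M_2$ *marked* if it produces and $B_i'$ holds. We claim that a supported profile has at most $d$ marked agents.

If $i$ is marked, it is the only producer in its component $K_i$, and the component $K$ of $j$ has no producer. Some supported link set $\Lambda_i$ of $i$ meets $K$ and an informed component other than $K_i$.

Suppose that $i\ne i'$ are marked and $\Lambda_{i'}$ misses $K_i$. Let $i$ idle and let $i'$ play $(0,\Lambda_{i'})$. Then $K$ and $K_{i'}$ become joined to a producer other than $i$ and $i'$. So $K$ is informed, and every previously informed agent outside $K_i$ remains informed. The component $K_i$ is unchanged and is now uninformed. Thus $i$ is idle and uninformed while two members of $\Lambda_i$ are informed, contradicting (X).

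So $\Lambda_{i'}$ meets $K$ and the component of every other marked agent. These components are distinct and $|\Lambda_{i'}|\le d$, which proves the claim. Hence $\sum_{\mathcal M_2}p_iw_i\le d$, and
$$\sum_{\mathcal M_2}p_i\le 2d/\Delta.$$

**Step 6: the set $\mathcal M_3$.** Here $r_i=0$, and $B_i$ requires two links. With (C.1), this gives
$$2\Delta/3<w_i\le q_i\le\Delta/c,\qquad p_i\le\Delta/(\kappa-c).$$
In particular, $q_i/(p_i+q_i)\ge2(\kappa-c)/5$.

Let $y$ be the probability that $j$ is informed when $i$ is made idle. Given that $i$ produces, the probability is $y+e_i$. Given that $i$ is a multi-linker, it is at least $y+w_i/q_i$. Since $e_i<w_i/2$, the two differ by at least $w_i/(2q_i)\ge c/3$. Writing $a_i$ for the action of $i$,
$$\operatorname{Var}\big(\mathbb E[Y_j\mid a_i]\big)\ge\frac{p_iq_i}{p_i+q_i}\cdot\frac{c^2}9\ge\frac{2(\kappa-c)c^2}{45}\,p_i.$$

By independence, the variables $\mathbb E[Y_j\mid a_i]-\mathbb EY_j$ are projections of $Y_j-\mathbb EY_j$ onto orthogonal subspaces. By Bessel's inequality, their variances sum to at most $\operatorname{Var}Y_j\le1/4$. Hence
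$$\sum_{\mathcal M_3}p_i\le\frac6{(\kappa-c)c^2}.$$

Add the bounds of Steps 4–6 and $p_j\le1$. As $\Delta\le1$, we obtain $\nu\le C_2/\Delta$ with $C_2=4+2d+6/((\kappa-c)c^2)$. ∎

## Appendix D: Proof of Theorem 3

By Lemma 1, each agent either produces $\bar H$ or forms one link. An agent is informed exactly when the path of links from it ends at a producer.

**Part 1.** Let $p_i$ be the probability that $i$ produces, and let $p=p_j$ be the largest of these. If $p=1$, every other agent prefers linking to $j$ over producing, so $\nu=1$.

Otherwise, each $i$ with $p_i>0$ is indifferent between producing and linking. It is therefore informed with probability
$$b_i=s+(1-s)p_i\le b:=s+(1-s)p.$$

For such an $i\ne j$, let $R_i$ be the event that the path from $j$ reaches $i$. This event is independent of the action of $i$. Since $i$ does not gain by linking to $j$, we have $\Pr(j\text{ informed, not }R_i)\le s$. Hence
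$$(1-s)p\le\Pr(j\text{ informed},\,R_i)\le\Pr(R_i)\,b_i\le\Pr(R_i)\,b.$$
For the middle inequality, split each path from $j$ through $i$ to a producer at $i$. The two parts prescribe the actions of disjoint sets of agents, so their probabilities multiply. Summing over all pairs of parts can only increase the total.

Multiply by $p_i$ and sum over $i\ne j$. Since $\sum_{i\ne j}p_i\Pr(R_i)=b-p$, we get $(1-s)p(\nu-p)\le b(b-p)$. As $(1-s)p\le b$, this implies
$$(1-s)p\nu\le b^2\le s^2+2(1-s)p.$$
If $\nu>2$, then $p\ge\nu/N$ gives $(1-s)(\nu-2)^2\le s^2N$. This proves part 1.

**Part 2.** Let $p$ be the common production probability. Neither $p=0$ nor $p=1$ is an equilibrium.

Let every agent draw a uniform target, whether or not it uses it. Let $\tau\ge1$ count the other agents on the resulting path from agent 1. Then
$$\Pr(\tau>t)=\prod_{r=1}^t\Big(1-\frac r{N-1}\Big).$$
A link succeeds with probability $1-\mathbb E(1-p)^\tau$, which increases strictly from 0 to 1 with $p$. Indifference requires this probability to equal $s$, so $p$ is unique.

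The product formula gives $\Pr(\tau>x\sqrt N)\to e^{-x^2/2}$. At $p=\mu/\sqrt N$, the success probability therefore tends to
$$\Psi(\mu)=\mu\int_0^\infty e^{-\mu x-x^2/2}dx=\int_0^\infty e^{-y}e^{-y^2/(2\mu^2)}dy.$$
The function $\Psi$ is continuous and increases strictly from 0 to 1. Hence $p\sqrt N\to\lambda=\Psi^{-1}(s)$.

By dominated convergence, $\mu^2(1-\Psi(\mu))\to1$ as $\mu\to\infty$. As $c\uparrow\kappa$ we have $s\to1$, so $\lambda\sqrt{1-s}\to1$. ∎

## Appendix E: Proof of Theorem 4

**Construction.** Fix $\alpha,\varphi\in(0,1)$. The mediator orders the agents uniformly at random and recommends one of two profiles.

- With probability $\alpha$, the first $\lfloor\varphi N\rfloor$ agents play $(\bar H,\emptyset)$. The others produce nothing and form a directed cycle among themselves.
- Otherwise, the first agent plays $(\bar H,\emptyset)$. Every other agent produces nothing and links to its predecessor.

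Then $\nu/N\to\alpha\varphi$. In both profiles, an agent who forms no link receives nothing from others, so it earns at most $1-\kappa$.

For an agent told to produce, any given link brings information with probability at most $\varphi$.

For an agent told to link, the recommended link fails exactly in the first profile. The conditional probability $\varepsilon_N$ of this satisfies
$$\varepsilon_N\to\varepsilon=\frac{\alpha(1-\varphi)}{1-\alpha\varphi}.$$
In the second profile, any other target precedes the agent with probability $1/2$. So any other single link succeeds with probability tending to $\varepsilon\varphi+(1-\varepsilon)/2$. For large $N$, the recommended link is the most reliable one provided that
$$\varepsilon\varphi<(1-\varepsilon)/2. \tag{E.1}$$

**Any $c<\kappa$.** Choose $\varphi<c$, and then $\alpha$ so small that $\varepsilon<\min\{c,\ \theta,\ \kappa-c,\ 1/3\}$. Then (E.1) holds. Let $N$ be large.

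An agent told to produce earns at most $f(h)-kh+(\varphi-c)|L|\le1-\kappa$ from $(h,L)$, so it obeys.

An agent told to link earns $1-\varepsilon_N-c$ by obeying. This exceeds both $1-\kappa$ and $1-2c$, so only deviations with exactly one link matter. With level $h$, such a deviation yields at most
$$1-\varepsilon_N(1-f(h))-kh-c.$$
This is no improvement, because $\varepsilon_Nf(h)\le\theta f'(0)h=kh$. The distribution is therefore a CE, and $\liminf\nu_N^*/N\ge\alpha\varphi>0$.

**Lower bound for $c>c_0$.** Now $s>1/2$. Choose $\varphi<s$ and $\alpha$ with $\varepsilon<1-s$. Then (E.1) holds, since
$$\varepsilon\varphi<(1-s)s<s/2<(1-\varepsilon)/2.$$
By Lemma 1(3), it suffices to check deviations to sink actions and to single links without production. For large $N$, these are unprofitable by (E.1) and the inequalities $\varphi-c<1-\kappa<1-\varepsilon_N-c$.

We may let $\varphi\uparrow s$ and $\varepsilon\uparrow1-s$. Then $\alpha\to1/(1+s)$, so $\liminf\nu_N^*/N\ge s/(1+s)$.

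**Upper bound for $c>c_0$.** Take any CE. By Lemma 1, each agent produces $\bar H$ or forms one link, so each component has at most one producer. Let $\Phi$ and $U$ be the fractions of producers and of uninformed agents, and put $\mu=\mathbb E\Phi$.

An agent told to link could produce instead, so it fails with conditional probability at most $1-s$. Hence
$$\mathbb EU\le(1-s)(1-\mu).$$

An agent told to produce could instead link to a uniformly random other agent. That link must fail with conditional probability at least $1-s$. It fails only if its target is uninformed or lies in the producer's own component. These components are disjoint, so summing over agents gives
$$(1-s)N\mu\le\frac{N^2\,\mathbb E[\Phi U]+N}{N-1},\qquad\text{so}\qquad(1-s)\mu\le\mathbb E[\Phi U]+\frac2{N-1}.$$

Finally, we have the identity
$$\big((1-s)^2\Phi+s^2U\big)(\Phi+U)-\Phi U=\big((1-s)\Phi-sU\big)^2.$$
Since $\Phi+U\le1$, it follows that $\Phi U\le(1-s)^2\Phi+s^2U$. Combining these bounds,
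$$(1-s)\mu\le(1-s)^2\mu+s^2(1-s)(1-\mu)+\frac2{N-1}.$$
This rearranges to $\mu\le s/(1+s)+O(1/N)$. ∎

## References

[1] A. M. Alaa, K. Ahuja and M. van der Schaar, "Self-organizing networks of information gathering cognitive agents," arXiv:1503.04768, 2015.

[2] V. Bala and S. Goyal, "A noncooperative model of network formation," *Econometrica*, vol. 68, 2000.

[3] A. Galeotti and S. Goyal, "The law of the few," *American Economic Review*, vol. 100, 2010.

[4] Y. Zhang, J. Park and M. van der Schaar, "Production and network formation games with content heterogeneity," arXiv:1109.4201, 2011.

[5] A. Diekmann, "Volunteer's dilemma," *Journal of Conflict Resolution*, vol. 29, 1985.

[6] A. R. Rogers, "Does biology constrain culture?" *American Anthropologist*, vol. 90, 1988.

[7] B. Harris, "Probability distributions related to random mappings," *Annals of Mathematical Statistics*, vol. 31, 1960.

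[8] K. Dasaratha, "Innovation and strategic network formation," arXiv:1911.06872, 2019.

[9] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.
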